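\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Hr}{\mathcal{H}_r}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PT}{\mathcal{P}_{\mathbb{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Xs}{X_\star}
\newcommand{\sn}[1]{\|#1\|_{\sharp}}

\begin{document}

\title{Preconditioned Riemannian Gradient Descent Recovers Most Low-Rank Matrices under a Rank-Independent Isometry Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bian, Cai and Zhang proved that preconditioned Riemannian gradient descent (PRGD) converges linearly to a rank-$r$ matrix with condition number $\kappa$ when the restricted isometry constant is $O(1/(\kappa\sqrt r))$. We show that the factor $\sqrt r$ is needed only for an exponentially small fraction of matrices. Let $n$ be the larger dimension and let $h\ge1$. For every operator with $\delta_{2r}\le c/(\kappa\sqrt h)$, the unmodified algorithm contracts the error by the factor $0.18$ at every step, for all but a fraction $e^{-hn}$ of the matrices with prescribed singular values and right singular vectors. This trade-off is optimal up to the constant $c$. Sample bounds linear in the rank, whose earlier proofs for spectrally initialized methods used Gaussian measurements, therefore follow from restricted isometry alone. For Gaussian measurements and any fixed matrix $X$, we obtain the bound $O(n(r\kappa+\|X\|_F^2/\sigma_r^2(X)))$ in place of $O(nr\kappa^2)$.
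\end{abstract}

\noindent\textbf{AMS subject classifications.} 15A83, 60B20, 65K10, 90C26.

\section{Introduction}

This paper concerns the recovery of a matrix $X\in\R^{n_1\times n_2}$ of rank $r$ from the data
\[
y=\A X\in\R^m,\qquad (\A Z)_i=\langle A_i,Z\rangle .
\]
Problems of this form occur in imaging, quantum tomography and statistical learning. After a transposition we may assume that $n:=n_1\ge n_2$. We write $\kappa=\sigma_1(X)/\sigma_r(X)$. The usual hypothesis on $\A$ is the restricted isometry property (RIP) \cite{RFP}, whose constants $\delta_s$ are recalled in Definition~\ref{def:rip}. Sub-Gaussian operators have $\delta_s\lesssim\sqrt{ns/m}$ with high probability.

Methods that work in the whole matrix space need only an absolute bound on the RIP constant. Nuclear norm minimization succeeds if $\delta_{2r}<1/\sqrt2$ \cite{CZ}, and iterative hard thresholding (IHT) succeeds if $\delta_{2r}<1/3$ \cite{JMD}. These methods repeatedly compute singular value decompositions (SVDs) of large matrices. So does the initialization by logarithmically many IHT steps in \cite{Tu}.

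Riemannian gradient descent (RGD) \cite{WCCL} needs just one large SVD, for the initial guess. The same is true of the preconditioned version PRGD of Bian, Cai and Zhang \cite{BCZ}, whose metric is built from the row and column norms of the gradient. The price is a stronger hypothesis. The main theorem of \cite{BCZ} states that
\begin{equation}\label{eq:old}
\delta_{3r}\le\frac1{50+100\sqrt r\,\kappa}
\quad\Longrightarrow\quad
\|X_{t+1}-X\|_F\le0.995\,\|X_t-X\|_F\quad\text{for all }t.
\end{equation}
For sub-Gaussian operators this asks for $m\gtrsim nr^2\kappa^2$.

St\"oger and Zhu \cite{SZ} reduced the quadratic dependence on $r$ to a linear one for factorized gradient descent on positive semidefinite matrices. Their bound $m\gtrsim nr\kappa^2$ has been extended to RGD by Cai, Wu and Xia \cite{CWX}, to scaled gradient descent by Li and Huang \cite{LH}, and to the Riemannian Gauss--Newton method by Wu, Cai, Xu and Yang \cite{WCXY}. These are the results closest to ours. They all fix $X$ and use the rotation invariance of Gaussian measurement matrices. They do not cover PRGD, which \cite{WCXY} still lists as quadratic in $r$. This leaves the following question.
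\begin{center}
\emph{How much of the factor $\sqrt r$ in \eqref{eq:old} can be removed if only RIP is assumed?}
\end{center}

We answer it up to absolute constants, without changing the algorithm, its initial guess or its parameters. Our contributions are the following.
\begin{itemize}
\item \emph{Recovery guarantee.} For every operator with $\delta_{2r}\le c/\kappa$, PRGD converges with factor $0.18$ for all but a fraction $e^{-n}$ of the matrices with given singular values and right singular vectors. More generally, $\delta_{2r}\le c/(\kappa\sqrt h)$ leaves a fraction at most $e^{-hn}$, and no exception at all when $h\ge r$ (Theorem~\ref{thm:main}). Thus \eqref{eq:old} is, up to the constant, one endpoint of our result.
\item \emph{Sample complexity.} For Gaussian measurements, PRGD and RGD recover any fixed $X$ from $O(n(r\kappa+\|X\|_F^2/\sigma_r^2(X)))$ samples. This is never of larger order than $nr\kappa^2$, and it can be smaller by the factor $\min\{r,\kappa\}$. For sub-Gaussian measurements the same bound holds for most $X$ (Theorem~\ref{thm:sample}).
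\item \emph{Sharpness.} The condition $\delta_{2r}\le c/(\kappa\sqrt h)$ has the best possible order for every integer $1\le h<r$ (Proposition~\ref{prop:sharp}). In particular, the order of the condition in \eqref{eq:old} cannot be improved without allowing exceptional matrices.
\end{itemize}

As in \cite{SZ,CWX}, we control the error in the spectral norm until it is small in the Frobenius norm, and we do so by comparing the iterates with auxiliary sequences. The source of the control is different. We view the error as an odd Lipschitz function of the orientation of the unknown matrix and apply concentration of measure on the orthogonal group. Random orientations were used for matrix completion in \cite{CR}. The preconditioner depends too sensitively on the data to enter the Lipschitz estimate. We therefore treat all diagonal preconditioners in a fixed range at once, by chaining (see \cite[Chapter~8]{Ver} for this technique).

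Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:main} states and proves the guarantees, and Section~\ref{sec:sharp} shows that they are sharp. Section~\ref{sec:end} lists what remains open.

We use the following notation. For $k\ge1$ let $\|Z\|_{(k)}=(\sum_{i\le k}\sigma_i^2(Z))^{1/2}$. This is a norm, and $\|Z\|:=\|Z\|_{(1)}$ is the spectral norm. We have $\|AZB\|_{(k)}\le\|A\|\|Z\|_{(k)}\|B\|$. Put $\sn{Z}=\|Z\|_{(4r)}$. Then $\|Z\|\le\sn Z\le\|Z\|_F$, with equality on the right if $\operatorname{rank}Z\le4r$. The norm of a tuple of matrices is the largest norm of its components. The largest Euclidean norm of a row or column of $Z$ is $\|Z\|_\vee$, and $\Hr(Z)$ is a best rank-$r$ approximation of $Z$. We set $\E=\A^*\A-\mathcal I$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

\section{Algorithms}\label{sec:alg}

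\subsection{Preconditioned Riemannian Gradient Descent}

Let $Y=U\Sigma V^T$ be a compact SVD of a rank-$r$ matrix, and put $P=UU^T$ and $Q=VV^T$. The orthogonal projector onto the tangent space $\T$ of the rank-$r$ manifold at $Y$ is
\[
\PT Z=PZ+(I-P)ZQ .
\]
PRGD \cite[Algorithm~1]{BCZ} starts from $X_0=\Hr(\A^*y)$ and iterates
\begin{equation}\label{eq:prgd}
\begin{gathered}
G_t=\A^*(\A X_t-y),\qquad L_t=\epsilon_tI+\operatorname{diag}(G_tG_t^T),\qquad R_t=\epsilon_tI+\operatorname{diag}(G_t^TG_t),\\
X_{t+1}=\Hr\Big(X_t-\alpha_t\widetilde{\mathcal P}_t\big(L_t^{-1/4}G_tR_t^{-1/4}\big)\Big).
\end{gathered}
\end{equation}
Here $\widetilde{\mathcal P}_t$ projects onto the tangent space at $X_t$, orthogonally for the inner product $\langle L_t^{1/4}ZR_t^{1/4},Z'\rangle$. We allow all parameters of the form
\begin{equation}\label{eq:par}
\epsilon_t\ge\|G_t\|_\vee^2,\qquad
\alpha_t=\frac{2\rho_t\sqrt{\epsilon_t}}{1+\rho_t},\qquad\text{where}\quad
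\rho_t=\Big(1+\frac{\|G_t\|_\vee^2}{\epsilon_t}\Big)^{1/2}\in[1,\sqrt2].
\end{equation}
The proof of \eqref{eq:old} uses this step size with $\epsilon_t=\|G_t\|_\vee^2$. The algorithm stops if $G_t=0$. Under RIP this means $X_t=X$, because $\langle G_t,X_t-X\rangle=\|\A(X_t-X)\|_2^2$.

\subsection{The Iteration with Prescribed Weights}

We absorb the step size by setting $L=\alpha_t^{-1/2}L_t^{1/4}$ and $R=\alpha_t^{-1/2}R_t^{1/4}$. By \eqref{eq:par},
\begin{equation}\label{eq:band}
\text{the eigenvalues of $L^2$ and $R^2$ lie in }\Big[\frac{1+\rho_t}{2\rho_t},\frac{1+\rho_t}2\Big].
\end{equation}
This interval is contained in $[0.81,1.21]$, so
\begin{equation}\label{eq:adm}
\|L-I\|\le0.1,\qquad\|R-I\|\le0.1 .
\end{equation}
For any symmetric $L,R$ satisfying \eqref{eq:adm}, let $\B_YG$ be the unique $\Xi\in\T$ with $\PT(L\Xi R)=\PT G$. Explicitly,
\begin{equation}\label{eq:B}
\begin{gathered}
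\B_YG=\Pi_1GR^{-1}+L^{-1}G\Pi_2-\Pi_1G\Pi_2,\\
\Pi_1=P\big(I+P(L-I)P\big)^{-1}P,\qquad\Pi_2=Q\big(I+Q(R-I)Q\big)^{-1}Q .
\end{gathered}
\end{equation}
Indeed, this matrix $\Xi$ lies in $\T$, and $G-L\Xi R=(I-L\Pi_1)G(I-\Pi_2R)$ is orthogonal to $\T$. The update \eqref{eq:prgd} now reads
\begin{equation}\label{eq:step}
X_{t+1}=\Hr(X_t-\B_{X_t}G_t).
\end{equation}
A \emph{weight} is a pair $w=(M,N)$ of diagonal matrices with $\|w\|\le0.1$. It stands for $L=I+M$ and $R=I+N$. We shall analyze \eqref{eq:step} for arbitrary sequences of weights. The weight $w=0$ gives RGD with unit step, and our theorems hold for that method with $\rho_t=1$.

\section{Recovery Guarantee}\label{sec:main}

\begin{definition}[RIP \cite{RFP}]\label{def:rip}
The constant $\delta_s$ of $\A$ is the smallest number such that $|\langle Z,\E Z\rangle|\le\delta_s\|Z\|_F^2$ whenever $\operatorname{rank}Z\le s$.
\end{definition}

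Fix a rank-$r$ matrix $\Xs$ with condition number $\kappa$. Let $O$ be Haar distributed on the orthogonal group $\mathrm O(n)$. We consider two settings.
\begin{itemize}
\item[(a)] The operator is $\A$ and the unknown is $X=O\Xs$. Thus $X$ is uniform among the matrices with the same singular values and right singular vectors as $\Xs$.
\item[(b)] The operator is $Z\mapsto\A(OZ)$ and the unknown is $X=\Xs$.
\end{itemize}

\begin{theorem}[Recovery guarantee of PRGD]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $h\ge1$, and let $\A$ be any operator with
\[
\delta_{2r}\le\frac{c}{\kappa\sqrt h}.
\]
In either setting, with probability at least $1-e^{-hn}$ over $O$, PRGD with any parameters \eqref{eq:par} satisfies
\[
\|X_{t+1}-X\|_F\le\mu_t\|X_t-X\|_F\quad\text{for all }t\ge0,\qquad
\mu_t=\frac{\rho_t-1}{\rho_t+1}+C\kappa\sqrt h\,\delta_{2r}\le0.18 .
\]
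If $h\ge r$, the conclusion holds for every $O$.
\end{theorem}

For $h=1$ the bound required of $\delta_{2r}$ does not involve the rank, and $\A$ need not be random. For example, Liu \cite{Liu} proved that $O(\delta^{-2}nr\log^6n)$ random elements of an orthonormal basis of $n\times n$ matrices of spectral norm $O(n^{-1/2})$ give, after scaling, $\delta_{2r}\le\delta$ with high probability. Hence $O(\kappa^2nr\log^6n)$ such measurements suffice for most $X$.

For independent entries the dependence on $\kappa$ improves as well.

\begin{theorem}[Sample complexity]\label{thm:sample}
Let the entries of $\sqrt m A_1,\dots,\sqrt m A_m$ be independent, independent of $O$, with mean $0$, variance $1$ and sub-Gaussian norm at most $\psi$. There is a constant $C_\psi$ such that if
\[
m\ge C_\psi\,n\Big(r\kappa+\frac{\|\Xs\|_F^2}{\sigma_r^2(\Xs)}\Big),
\]
then in either setting, with probability at least $1-e^{-n}$ over $(\A,O)$, PRGD with any parameters \eqref{eq:par} satisfies $\|X_{t+1}-X\|_F\le0.18\|X_t-X\|_F$ for all $t$. For Gaussian entries the same holds for the operator $\A$ and the fixed matrix $X=\Xs$.
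\end{theorem}

If all but boundedly many singular values are of order $\sigma_r$, this bound is $O(n(r\kappa+\kappa^2))$, compared with $O(nr\kappa^2)$ in \cite{CWX,LH,SZ,WCXY}.

In the proofs we write $\delta=\delta_{2r}$ and scale so that $\sigma_r(\Xs)=1$. In setting (b), we multiply all iterates on the left by $O$. The resulting matrices start from $\Hr(\A^*\A(O\Xs))$ and obey \eqref{eq:step} for the operator $\A$ and the unknown $O\Xs$, with $L=I+OMO^T$ in place of $I+M$. So from now on $X=O\Xs$ in both settings, and they differ only in this formula for $L$.

\subsection{Supporting Lemmas}

The first lemma is the only place where RIP enters the convergence analysis.

\begin{lemma}\label{lem:rip}
If $\operatorname{rank}Z\le4r$, then $\sn{\E Z}\le4\delta\sn Z$.
\end{lemma}
\begin{proof}
The left side is the supremum of $\langle Y,\E Z\rangle$ over $Y$ with $\operatorname{rank}Y\le4r$ and $\|Y\|_F=1$. Use the SVD to split each of $Y$ and $Z$ into four mutually orthogonal pieces of rank at most $r$. Polarization gives $|\langle Y_i,\E Z_j\rangle|\le\delta\|Y_i\|_F\|Z_j\|_F$. Sum over $i,j$ and apply the Cauchy--Schwarz inequality.
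\end{proof}

Next we bound the linear part of one step.

\begin{lemma}\label{lem:lin}
Let $Y$ have rank $r$, let $L,R$ be symmetric and satisfy \eqref{eq:adm}, and put $\J_Y=\PT-\B_Y$. Then for all $Z$ and $k$,
\[
\|\J_YZ\|_{(k)}\le0.6\|Z\|_{(k)},\qquad\|\B_YZ\|_{(k)}\le3\|Z\|_{(k)} .
\]
If \eqref{eq:band} also holds, then $\|\J_YZ\|_F\le\frac{\rho_t-1}{\rho_t+1}\|Z\|_F$.
\end{lemma}
\begin{proof}
Put $Z_1=PZ$ and $Z_2=(I-P)ZQ$. Then $(\PT Z)^T(\PT Z)=Z_1^TZ_1+Z_2^TZ_2$. The sum of the $k$ largest eigenvalues is subadditive, so $\|\PT Z\|_{(k)}\le\sqrt2\|Z\|_{(k)}$. Also $\|LZR-Z\|_{(k)}\le0.21\|Z\|_{(k)}$. Hence the operator $\mathcal K\Xi=\PT(L\Xi R-\Xi)$ on $\T$ has norm at most $0.21\sqrt2$ for $\|\cdot\|_{(k)}$. Since $\B_Y=(\mathcal I+\mathcal K)^{-1}\PT$, the Neumann series bounds the norm of $\J_Y$ by $0.42/(1-0.21\sqrt2)<0.6$. The norm of $\B_Y$ is then at most $\sqrt2+0.6$.

For the Frobenius inner product, $\mathcal I+\mathcal K$ is self-adjoint on $\T$, with spectrum in the interval \eqref{eq:band}. Its inverse has spectrum in $[\frac2{1+\rho_t},\frac{2\rho_t}{1+\rho_t}]$, which gives the last claim.
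\end{proof}

For the nonlinear part we need derivative bounds that depend neither on the dimensions nor on $\kappa$. Call a smooth matrix-valued function $F$ of a tuple of matrices \emph{tame} if for every $b$ there is a constant $C_b$, independent of $n_1,n_2,k$ and $\Xs$, such that for $\|x\|\le b$,
\begin{equation}\label{eq:tame}
\|F(x)\|\le C_b,\qquad
\|\D^jF(x)[v_1,\dots,v_j]\|_{(k)}\le C_b\|v_1\|_{(k)}\prod_{i=2}^j\|v_i\|\quad(j=1,2,3).
\end{equation}
Derivatives are symmetric, so any one direction may carry the norm $\|\cdot\|_{(k)}$. In the next lemma the variable $O$ ranges over all $n\times n$ matrices. This lets us integrate along segments between orthogonal matrices.

\begin{lemma}\label{lem:map}
There are tame functions $\Theta(O,D)$ and $\Phi(O,w,z)$, where $z=(\Delta,E)$, and an absolute constant $c_0\in(0,1/21]$ with the following properties. In (ii) and (iii), $O$ is orthogonal, $X=O\Xs$, and $w$ is a weight.
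\begin{itemize}
\item[(i)] For all arguments, $\Theta(O,0)=0$, $\Phi(O,w,0)=0$, $\Theta(-O,-D)=-\Theta(O,D)$ and $\Phi(-O,w,-z)=-\Phi(O,w,z)$.
\item[(ii)] If $\|D\|\le1/3$, then $X+\Theta(O,D)=\Hr(X+D)$. If $\|z\|\le c_0$ and $X+\Delta$ has rank $r$, then
\[
X+\Phi(O,w,z)=\Hr\big(X+\Delta-\B_{X+\Delta}(\Delta+E)\big).
\]
In both cases the resulting matrix has rank $r$.
\item[(iii)] $\D_z\Phi(O,w,0)[(H,F)]=\J_XH-\B_XF$. For $\|z\|\le c_0$ and all $k$,
\begin{equation}\label{eq:contr}
\|\D_z\Phi(O,w,z)[(H,F)]\|_{(k)}\le0.7\|H\|_{(k)}+4\|F\|_{(k)} .
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
By the product and chain rules, tameness is preserved by sums, products, transposition, forming or extracting blocks, and composition.

Let $f\in C_c^\infty(\R)$ be fixed and let $S_0$ be any symmetric matrix. Then $S\mapsto f(S_0+S)$ is tame on symmetric matrices, with constants independent of $S_0$. We recall the standard argument (see \cite{AP}). Write $f(x)=\int\hat f(\tau)e^{i\tau x}\,d\tau$. By Duhamel's formula, the $j$-th derivative of $e^{i\tau(S_0+S)}$ is a sum of $j!$ integrals over a simplex of volume $|\tau|^j/j!$. Each integrand is a product of $v_1,\dots,v_j$ and unitary matrices. So the derivative bound in \eqref{eq:tame} holds with the constant $\int|\hat f(\tau)||\tau|^j\,d\tau$.

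Choose an even $\chi\in C_c^\infty(\R)$ that equals $1$ on $[-1/3,1/3]$ and vanishes outside $(-2/3,2/3)$. Put $g(x)=x\chi(x)$ and
\[
S(D)=\begin{bmatrix}0&\Xs+D\\(\Xs+D)^T&0\end{bmatrix}.
\]
Let $F_1(D)$ and $F_2(D)$ be the diagonal blocks of $I-\chi(S(D))$, and let $F_3(D)$ be the upper right block of $g(S(D))$. These functions are tame. If $\|D\|\le1/3$, then $\Xs+D$ has $r$ singular values that are at least $2/3$, and the others are at most $1/3$. In that case $F_1(D)$ and $F_2(D)$ project onto its leading left and right singular subspaces, and $F_3(D)=\Xs+D-\Hr(\Xs+D)$.

Define $\Theta(O,D)=D-OF_3(O^TD)$. Let $\widehat\B G$ be the expression \eqref{eq:B} with
\[
P=OF_1(O^T\Delta)O^T,\qquad Q=F_2(O^T\Delta),
\]
and with each inverse $(I+S)^{-1}$ replaced by $f(S)$. Here $f\in C_c^\infty(\R)$ equals $1/(1+x)$ on $[-0.1,0.1]$. Set
\[
\Phi(O,w,z)=\Theta\big(O,\Delta-\widehat\B(\Delta+E)\big).
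\]
Both functions are tame, for either formula for $L$. Property (i) holds because $F_3(0)=0$ and because $P,Q,L,R$ are unchanged when $(O,\Delta)$ changes sign. Property (ii) follows from $X+D=O(\Xs+O^TD)$ and from the bound $\|\Delta-\B_{X+\Delta}(\Delta+E)\|\le7c_0\le1/3$ given by Lemma~\ref{lem:lin}.

Near $X$, the map $\Hr$ is the metric projection onto the rank-$r$ manifold. Its derivative at $X$ is therefore the tangent projector \cite{AM}. The chain rule gives the formula for $\D_z\Phi(O,w,0)$. By \eqref{eq:tame}, moving the base point from $0$ to $z$ changes $\D_z\Phi[(H,F)]$ by at most $C\|z\|(\|H\|_{(k)}+\|F\|_{(k)})$. Lemma~\ref{lem:lin} now gives \eqref{eq:contr} when $c_0$ is small enough.
\end{proof}

For $O\in\mathrm O(n)$ and a sequence of weights $w=(w_0,w_1,\dots)$, define $z_t(O,w)=(\Delta_t,E_t)$ by
\[
\Delta_0=\Theta(O,\E X),\qquad E_t=\E\Delta_t,\qquad\Delta_{t+1}=\Phi(O,w_t,z_t).
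\]
Each $z_t$ is continuous, is odd in $O$, and depends on $w$ only through $w_0,\dots,w_{t-1}$. For a parameter $\eta>0$ put
\[
\Omega_0=\{O:\|\E(O\Xs)\|\le\eta\},\qquad\gamma=\delta+\kappa\delta^2,\qquad\theta=0.8 .
\]
In the remaining lemmas we assume, for some $h\ge1$ and a sufficiently small absolute constant $c_1$, that
\begin{equation}\label{eq:hyp}
\gamma\sqrt h\le\eta\le c_1,\qquad\Prob(\Omega_0)\ge3/4 .
\end{equation}

Call $(O,w)$ \emph{regular up to time $t$} if $O\in\Omega_0$ and $\|z_s\|\le c_0$ for all $s<t$. In that case Lemma~\ref{lem:map}(ii) shows that the matrices $X+\Delta_s$, $s\le t$, have rank $r$ and are the iterates of \eqref{eq:step}. Moreover,
\begin{equation}\label{eq:op}
\|\Delta_0\|\le2\eta,\qquad\|\Delta_{s+1}\|\le0.7\|\Delta_s\|+4\|E_s\|\quad(s<t).
\end{equation}
The first bound holds because $\sigma_{r+1}(X+\E X)\le\eta$. The second follows by integrating \eqref{eq:contr} from $0$ to $z_s$.

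The next lemma compares two orientations. Spectral norm decay is assumed at only one of them, which will be essential in the chaining argument.

\begin{lemma}\label{lem:stab}
Let $O,O'\in\mathrm O(n)$ and let $w,\bar w$ be sequences of weights. Put $\omega=\|O-O'\|_F$ and $d=\sup_s\|w_s-\bar w_s\|$. A prime indicates that $O'$ replaces $O$, and a bar that $\bar w$ replaces $w$. Suppose that all four pairs are regular up to time $t$, and that
\begin{equation}\label{eq:typ}
\|z_s'\|\le\theta^s,\qquad\|\bar z_s'\|\le\theta^s,\qquad\|z_s'-\bar z_s'\|\le\theta^sd\qquad(s<t).
\end{equation}
Then
\[
\|E_t-E_t'\|+\|\bar E_t-\bar E_t'\|\le C\gamma\theta^t\omega,\qquad
\|(E_t-\bar E_t)-(E_t'-\bar E_t')\|\le C\gamma\theta^td\,\omega .
\]
\end{lemma}
\begin{proof}
Put $\lambda=1+\kappa\delta$, so that $\gamma=\delta\lambda$. For $s\le t$ let
\[
a_s=\sn{\Delta_s-\Delta_s'},\qquad b_s=\sn{(\Delta_s-\bar\Delta_s)-(\Delta_s'-\bar\Delta_s')}.
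\]
Each matrix inside these norms is a signed sum of four matrices of rank $r$, so Lemma~\ref{lem:rip} applies to it. By that lemma and the symmetry between $w$ and $\bar w$, it suffices to prove
\begin{equation}\label{eq:ab}
a_s\le C\lambda\theta^s\omega,\qquad b_s\le C\lambda\theta^sd\,\omega\qquad(s\le t).
\end{equation}
We take $c_1$ so small that $0.7+16\delta\le0.75$.

Tameness of $\Theta$ gives $a_0\le C(\omega+\sn{\E((O-O')\Xs)})\le C\lambda\omega$. For $s<t$ write
\[
\Delta_{s+1}-\Delta_{s+1}'=\big[\Phi(O,w_s,z_s)-\Phi(O,w_s,z_s')\big]+\big[\Phi(O,w_s,z_s')-\Phi(O',w_s,z_s')\big].
\]
By \eqref{eq:contr} and Lemma~\ref{lem:rip}, the first bracket has $\sharp$-norm at most $0.75a_s$. The second bracket vanishes when $z_s'$ is replaced by $0$. It is therefore a double integral of $\D_O\D_z\Phi[O-O',z_s']$, and its $\sharp$-norm is at most $C\omega\|z_s'\|$. Thus $a_{s+1}\le0.75a_s+C\theta^s\omega$. This proves the first bound in \eqref{eq:ab}, and the same bound holds for $\bar w$.

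For the second bound, note that $b_0=0$. Fix $s<t$. Put $\dot w=w_s-\bar w_s$, $\dot z=z_s-\bar z_s$ and $\dot z'=z_s'-\bar z_s'$. For $u\in[0,1]$ let
\[
\zeta=\bar z_s+u\dot z,\qquad\zeta'=\bar z_s'+u\dot z',\qquad x=(O,\bar w_s+u\dot w,\zeta),\qquad x'=(O',\bar w_s+u\dot w,\zeta').
\]
Then $\bar w_s+u\dot w$ is a weight, $\|\zeta\|\le c_0$ and $\|\zeta'\|\le\theta^s$. The first bound gives $\sn{\zeta-\zeta'}\le C\lambda\theta^s\omega$. The matrix that defines $b_{s+1}$ is the integral over $u$ of
\[
\underbrace{\D_z\Phi(x)[\dot z-\dot z']}_{I_1}
+\underbrace{\big(\D_z\Phi(x)-\D_z\Phi(x')\big)[\dot z']}_{I_2}
+\underbrace{\big(\D_w\Phi(x)-\D_w\Phi(x')\big)[\dot w]}_{I_3}.
\]
\begin{itemize}
\item \emph{The term $I_1$.} By \eqref{eq:contr} and Lemma~\ref{lem:rip}, $\sn{I_1}\le0.75b_s$.
\item \emph{The term $I_2$.} By \eqref{eq:tame} with $j=2$ and by \eqref{eq:typ}, $\sn{I_2}\le C(\omega+\sn{\zeta-\zeta'})\|\dot z'\|\le C\lambda\theta^sd\,\omega$.
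\item \emph{The term $I_3$.} Changing $\zeta$ to $\zeta'$ in $\D_w\Phi(x)[\dot w]$ costs at most $Cd\sn{\zeta-\zeta'}$. Changing $O$ to $O'$ afterwards costs at most $Cd\,\omega\|\zeta'\|$. Here we use \eqref{eq:tame} with $j=3$ and the fact that $\D_w\Phi$ vanishes at $z=0$. Hence $\sn{I_3}\le C\lambda\theta^sd\,\omega$.
\end{itemize}
Therefore $b_{s+1}\le0.75b_s+C\lambda\theta^sd\,\omega$, and \eqref{eq:ab} follows.
\end{proof}

We turn these Lipschitz bounds into bounds on size. We use the following inequality \cite[Theorem~5.17]{Mec}. On either connected component of $\mathrm O(n)$, a function that is $1$-Lipschitz for $\|\cdot\|_F$ exceeds its mean by $u$ with probability at most $e^{-(n-2)u^2/24}$.

\begin{lemma}\label{lem:conc}
Let $q\ge1$ and let $\Omega\subset\mathrm O(n)$ be closed.
\begin{itemize}
\item[(i)] If $\Prob(\Omega)\ge1/2$, then $\Prob\{\operatorname{dist}_F(O,\Omega)>26\sqrt q\}\le e^{-qn}$.
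\item[(ii)] Suppose that $\Omega=-\Omega$, that $F:\Omega\to\R^{n_1\times n_2}$ is odd, and that $\|F(O)-F(O')\|\le\ell\|O-O'\|_F$ on $\Omega$. Then $\Prob\{O\in\Omega,\ \|F(O)\|>C\ell\sqrt q\}\le e^{-qn}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $f$ be $1$-Lipschitz on $\mathrm O(n)$. Multiplication by a coordinate reflection exchanges the two components and moves every point by $2$. So the mean of $f$ on each component is within $1$ of $\mathbb Ef$. For $n\ge3$, the quoted inequality with $u=12\sqrt q$ gives
\begin{equation}\label{eq:conc}
\Prob\{|f-\mathbb Ef|>13\sqrt q\}\le2e^{-2qn}\le e^{-qn}.
\end{equation}
For $n\le2$ this is trivial, since the diameter of the group is less than $3$.

For (i), take $f=\operatorname{dist}_F(\cdot,\Omega)$. It vanishes with probability at least $1/2>e^{-n}$, so \eqref{eq:conc} with $q=1$ forces $\mathbb Ef\le13$. Now apply \eqref{eq:conc} again.

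For (ii), fix unit vectors $a,b$. The function $a^TF(O)b$ has an $\ell$-Lipschitz extension $f$ to $\mathrm O(n)$ \cite{McS}. Then $(f(O)-f(-O))/2$ is another such extension, and it has mean zero. Take $1/4$-nets of the two unit spheres, with at most $9^{2n}\le e^{5n}$ pairs $(a,b)$ in total. The norm $\|F(O)\|$ is at most twice the maximum of $a^TF(O)b$ over these pairs. Apply \eqref{eq:conc} with $q+5$ and take a union bound.
\end{proof}

We first control two prescribed sequences of weights.

\begin{lemma}\label{lem:pair}
Let $w,\bar w$ be sequences of weights and let $d=\sup_s\|w_s-\bar w_s\|$. There is a closed set $\Omega(w,\bar w)\subset\Omega_0$ of probability at least $1/2$ on which
\[
\|z_t\|\le C\eta\theta^t,\qquad\|\bar z_t\|\le C\eta\theta^t,\qquad\|z_t-\bar z_t\|\le C\eta\theta^td\qquad(0\le t\le n).
\]
\end{lemma}
\begin{proof}
Let $K\ge1$ be an absolute constant, to be fixed before $c_1$. Let $\Omega_t$ consist of those $O\in\Omega_0$ for which
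\[
\|E_s\|\le K\eta\theta^s,\qquad\|\bar E_s\|\le K\eta\theta^s,\qquad\|E_s-\bar E_s\|\le K\eta\theta^sd\qquad(s<t).
\]
This set is closed, and $\Omega_t=-\Omega_t$.

Let $O\in\Omega_t$ and suppose that $40Kc_1\le c_0$. Induction with \eqref{eq:op} shows that $(O,w)$ and $(O,\bar w)$ are regular up to time $t$, and that $\|\Delta_s\|,\|\bar\Delta_s\|\le40K\eta\theta^s$ for $s\le t$. Changing first $z$ and then $w$, and using $\Phi(O,\cdot,0)=0$, we also get
\[
\|\Delta_{s+1}-\bar\Delta_{s+1}\|\le0.7\|\Delta_s-\bar\Delta_s\|+4\|E_s-\bar E_s\|+Cd\|\bar z_s\|\qquad(s<t).
\]
Since $\Delta_0=\bar\Delta_0$, this gives $\|\Delta_s-\bar\Delta_s\|\le CK\eta\theta^sd$ for $s\le t$.

If $Kc_1$ is small enough, every point of $\Omega_t$ therefore satisfies \eqref{eq:typ}. By Lemma~\ref{lem:stab}, the odd functions $E_t$ and $\bar E_t$ are $C\gamma\theta^t$-Lipschitz on $\Omega_t$, and their difference is $C\gamma\theta^td$-Lipschitz. The constant $C$ here does not depend on $K$. Since $\gamma\le\eta$, Lemma~\ref{lem:conc}(ii) with $q=5$ lets us fix $K$ so that $\Prob(\Omega_t\setminus\Omega_{t+1})\le3e^{-5n}$. Then $\Omega(w,\bar w):=\Omega_{n+1}$ has probability at least $3/4-3(n+1)e^{-5n}\ge1/2$.
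\end{proof}

Now we pass to all sequences of weights.

\begin{lemma}\label{lem:all}
There is a set $\Omega\subset\Omega_0$ with $\Prob(\Omega_0\setminus\Omega)\le e^{-hn}$ such that $\|z_t(O,w)\|\le C\eta$ for all $O\in\Omega$, all sequences of weights $w$, and all $t\le n$.
\end{lemma}
\begin{proof}
Fix $t\le n$. For $j\ge0$, obtain $\pi_jw$ from $w$ as follows. Round every entry of $w_0,\dots,w_{t-1}$ toward zero to a multiple of $2^{-j}$, and set the later weights to zero. Then $\pi_0w=0$. For $j\ge1$, the sequence $\pi_jw$ determines $\pi_{j-1}w$ and is at distance at most $2^{-j}$ from it. Each of the at most $2nt$ rounded entries takes at most $2^j$ values. So there are at most $e^{2njt}$ pairs $(\pi_jw,\pi_{j-1}w)$.

Let $\Omega$ be the set of $O\in\Omega_0$ such that, for all $t\le n$, all $j\ge1$ and all these pairs,
\begin{equation}\label{eq:dist}
\operatorname{dist}_F\big(O,\Omega(\pi_jw,\pi_{j-1}w)\big)\le26\sqrt{h+3j(t+1)} .
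\end{equation}
By Lemma~\ref{lem:conc}(i),
\[
\Prob(\Omega_0\setminus\Omega)\le\sum_{t\ge0}\sum_{j\ge1}e^{2njt}e^{-n(h+3j(t+1))}=e^{-hn}\sum_{t\ge0}\sum_{j\ge1}e^{-nj(t+3)}\le e^{-hn}.
\]

Fix $O\in\Omega$. Suppose that $t\le n$ and that $(O,w)$ is regular up to time $t$ for every $w$. This is true for $t=0$. Given $w$ and $j\ge1$, let $O'$ be a point of $\Omega(\pi_jw,\pi_{j-1}w)$ nearest to $O$. For small $c_1$, Lemma~\ref{lem:pair} shows that the two trajectories at $O'$ are regular up to time $t$ and satisfy \eqref{eq:typ}. Lemma~\ref{lem:pair} also bounds their difference, and Lemma~\ref{lem:stab} transfers that bound to $O$. With \eqref{eq:dist} and $\gamma\sqrt h\le\eta$, we obtain
\[
\|E_t(O,\pi_jw)-E_t(O,\pi_{j-1}w)\|\le C\theta^t2^{-j}\big(\eta+\gamma\|O-O'\|_F\big)\le C\eta\,\theta^t2^{-j}\sqrt{j(t+1)} .
\]
For $j=1$ the same two lemmas give $\|E_t(O,0)\|\le C\eta\,\theta^t\sqrt{t+1}$. By continuity, $E_t(O,\pi_jw)\to E_t(O,w)$ as $j\to\infty$. Summing over $j$ yields
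\[
\|E_t(O,w)\|\le C\eta\,\theta^t\sqrt{t+1}\le K'\eta,
\]
where $K'\ge1$ is an absolute constant. This bound also holds at all earlier times, so \eqref{eq:op} gives $\|\Delta_t(O,w)\|\le14K'\eta$. If $14K'c_1\le c_0$, every $(O,w)$ is regular up to time $t+1$. This completes the induction.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and \ref{thm:sample}}

Both proofs rest on the following one-step bound. Let $w_0,w_1,\dots$ be the weights that PRGD generates. Suppose that $X_t=X+\Delta_t$ has rank $r$ and that $\|z_t\|\le c_0$. By Lemma~\ref{lem:map}(ii), $X_{t+1}=X+\Delta_{t+1}$ has rank $r$ too. Lemma~\ref{lem:map}(iii), Taylor's formula and \eqref{eq:tame} give
\[
\sn{\Delta_{t+1}-\J_X\Delta_t+\B_XE_t}\le C\|z_t\|\sn{z_t}.
\]
The matrices $\Delta_t$ and $\Delta_{t+1}$ have rank at most $2r$. Lemmas~\ref{lem:rip} and \ref{lem:lin} therefore imply
\begin{equation}\label{eq:one}
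\|\Delta_{t+1}\|_F\le\Big(\frac{\rho_t-1}{\rho_t+1}+12\delta+C\|z_t\|\Big)\|\Delta_t\|_F,\qquad\|z_t\|\le\|\Delta_t\|_F .
\end{equation}
Note that $\frac{\rho_t-1}{\rho_t+1}\le3-2\sqrt2<0.172$.

Now assume \eqref{eq:hyp}, and let $O$ belong to the set $\Omega$ of Lemma~\ref{lem:all}. That lemma covers all weights, including those generated by the algorithm. For small $c_1$, induction with \eqref{eq:one} gives
\begin{equation}\label{eq:final}
\|X_{t+1}-X\|_F\le\Big(\frac{\rho_t-1}{\rho_t+1}+C\eta\Big)\|X_t-X\|_F\le0.18\|X_t-X\|_F
\end{equation}
for $t\le n$. In particular, $\|\Delta_n\|_F\le0.18^n\cdot2\eta\sqrt{2r}\le\eta$, because $r\le n$. From then on, the second inequality in \eqref{eq:one} keeps $\|z_t\|\le\eta$. So \eqref{eq:final} holds for all $t$, with probability at least $\Prob(\Omega_0)-e^{-hn}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\delta=0$, then $X_0=X$, so assume $\delta>0$. The function $O\mapsto\E(O\Xs)$ is odd, and it is $4\delta\kappa$-Lipschitz by Lemma~\ref{lem:rip}. Take $\eta=C'\kappa\delta\sqrt h$ with a large absolute constant $C'$. Lemma~\ref{lem:conc}(ii) with $q=2h$ gives $\Prob(\Omega_0)\ge1-e^{-2hn}\ge3/4$. Since $\gamma\le2\kappa\delta$, condition \eqref{eq:hyp} holds with $2h$ in place of $h$ when $c$ is small. Hence \eqref{eq:final} holds for all $t$ with probability at least $1-2e^{-2hn}\ge1-e^{-hn}$.

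Now let $h\ge r$ and let $O$ be arbitrary. Lemma~\ref{lem:rip} gives $\sn{\E X}\le4\delta\kappa\sqrt r\le4c$. By Lemma~\ref{lem:map}, $X_0$ has rank $r$ and
\[
\|\Delta_0\|_F=\sn{\Theta(O,\E X)}\le C\kappa\delta\sqrt h .
\]
The claim follows from \eqref{eq:one} by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
In this proof constants may depend on $\psi$. Fix $Y,Z$ of unit Frobenius norm. Then $\langle Y,\E Z\rangle$ is a sum of $m$ independent centered variables of sub-exponential norm at most $C/m$. Bernstein's inequality \cite[Theorem~2.8.1]{Ver} gives
\begin{equation}\label{eq:bern}
\Prob\big\{|\langle Y,\E Z\rangle|>C\sqrt{u/m}\big\}\le e^{-u}\qquad(1\le u\le m).
\end{equation}
The matrices of unit Frobenius norm and rank at most $2r$ have a $1/8$-net of size $e^{Cnr}$ \cite[Lemma~3.1]{CP}. The difference between such a matrix and its nearest net point splits into two matrices of rank at most $2r$, whose norms sum to at most $\sqrt2/8$. So the supremum of $|\langle Y,\E Z\rangle|$ over this set is at most twice its maximum over the net. By \eqref{eq:bern}, $\delta\le C\sqrt{nr/m}$ except with probability $e^{-3n}$.

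Put
\[
\eta=C'\big(\sqrt{n/m}\,\|\Xs\|_F+nr\kappa/m\big)
\]
with $C'$ large. For fixed $O$, apply \eqref{eq:bern} with $Y=ab^T$, where $a,b$ run over $1/4$-nets of the spheres. This gives $\|\E(O\Xs)\|\le\eta$ except with probability $e^{-6n}$. By Fubini's theorem and Markov's inequality, the Haar measure of $\Omega_0$ is at least $1-e^{-3n}$, except with probability $e^{-3n}$ over $\A$.

Since $\|\Xs\|_F\ge\sqrt r$, these two events imply \eqref{eq:hyp} with $h=3$ when $C_\psi$ is large. Thus \eqref{eq:final} holds for all $t$, except with probability $4e^{-3n}\le e^{-n}$.

For Gaussian entries, the operator $Z\mapsto\A(OZ)$ has the same law as $\A$. Setting (b) then gives the last assertion.
\end{proof}

\section{Sharpness of the Guarantee}\label{sec:sharp}

In this section we use setting (a) and the choice $\epsilon_t=\|G_t\|_\vee^2$ of \cite{BCZ}. Fix $r\ge2$ and $\mu\in(0,1)$. We say that PRGD \emph{stalls} if $\|X_{t+1}-X\|_F>\mu\|X_t-X\|_F$ for some $t$. Let $n_2=r+1$ and
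\[
\Xs=\kappa\sum_{i<r}e_ie_i^T+e_re_r^T .
\]

\begin{proposition}\label{prop:sharp}
There is $\kappa_0=\kappa_0(r,\mu)$ such that the following hold for every $\kappa\ge\kappa_0$.
\begin{itemize}
\item[(i)] There are operators with $\delta_{2r}\le2/\kappa$ for which PRGD stalls with probability tending to $1$ as $n\to\infty$.
\item[(ii)] For every integer $1\le h<r$ and all large $n$, there is an operator with $\delta_{2r}\le4/(\kappa\sqrt h)$ for which PRGD stalls with probability greater than $e^{-hn}$.
\end{itemize}
\end{proposition}
\begin{proof}
We choose a self-adjoint $\E$ whose operator norm $\|\E\|$ for the Frobenius norm is less than $1$, and we take $\A=(\mathcal I+\E)^{1/2}$. All RIP constants are then at most $\|\E\|$. Write $u_i=Oe_i$, and fix $t_0$ with $\mu^{t_0}<0.4$.

\emph{A criterion for stalling.} We claim that there is $\xi=\xi(r,t_0)\in(0,0.4]$ such that PRGD stalls whenever $\kappa\ge2$ and some unit vector $v$ satisfies
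\begin{equation}\label{eq:crit}
\max\Big\{\|\E\|,\ \|\E X-2ve_{r+1}^T\|_F,\ \max_{i\le r}|\langle v,u_i\rangle|,\ \|v\|_\infty,\ \|u_r\|_\infty\Big\}\le\xi .
\end{equation}
Write $o(1)$ for a number, or a matrix measured in the Frobenius norm, that tends to $0$ with $\xi$, uniformly in $n$ and $\kappa$. After changing $v$ by $o(1)$, we may assume that it is orthogonal to $u_1,\dots,u_r$. Define
\[
x_0=2,\qquad x_{t+1}=(1-\beta_t)x_t,\qquad\beta_t=(4-2\sqrt2)\big(1+\min\{x_t^2,1\}\big)^{-1/4}.
\]
Then $x_1\in(0.02,0.03)$, and $\beta_t\in(1.17,1.18)$ for $t\ge1$. So no $x_t$ vanishes. With $Y=\kappa\sum_{i<r}u_ie_i^T$, we show by induction that
\begin{equation}\label{eq:junk}
X_t=Y+x_tve_{r+1}^T+o(1)\qquad(t\le t_0).
\end{equation}
We use that $\Hr$ and the leading singular projectors are Lipschitz as long as a fixed interval separates $\sigma_r$ from $\sigma_{r+1}$, however large $\sigma_1$ is. This follows from the proof of Lemma~\ref{lem:map} with a suitable cutoff $\chi$.

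Since $\A^*y=Y+u_re_r^T+2ve_{r+1}^T+o(1)$, \eqref{eq:junk} holds for $t=0$. If it holds for $t$, then
\[
G_t=x_tve_{r+1}^T-u_re_r^T+o(1).
\]
All rows of $G_t$ have norm $o(1)$, and $\epsilon_t=\max\{x_t^2,1\}+o(1)$. Hence $\|L_t-\epsilon_tI\|=o(1)$, and the last diagonal entry of $R_t$ is $\epsilon_t+x_t^2+o(1)$. Also $\alpha_t=(4-2\sqrt2)\sqrt{\epsilon_t}$. The matrix $u_re_r^T$ is orthogonal to the tangent space at $Y+x_tve_{r+1}^T$. So \eqref{eq:B} gives $\B_{X_t}G_t=\beta_tx_tve_{r+1}^T+o(1)$, which proves \eqref{eq:junk} for $t+1$.

It follows that $\|X_0-X\|_F=\sqrt5+o(1)$ and $\|X_{t_0}-X\|_F\ge1-o(1)$. Since $1/\sqrt5>0.4>\mu^{t_0}$, the claim holds for small $\xi$. Put $\kappa_0=4/\xi$.

\emph{Proof of (i).} Let $S$ be the cyclic shift on $\R^n$, and set
\[
\E Z=\frac2\kappa\big(SZe_1e_{r+1}^T+S^TZe_{r+1}e_1^T\big).
\]
This operator is self-adjoint, $\|\E\|=2/\kappa$, and $\E X=2ve_{r+1}^T$ with $v=Su_1$. The vectors $v$ and $u_r$ are uniform on the sphere, and $\operatorname{tr}S=0$. Hence the last three quantities in \eqref{eq:crit} tend to $0$ in probability.

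\emph{Proof of (ii).} Choose orthonormal vectors $a_1,\dots,a_h,v\in\R^n$ whose entries tend to $0$ uniformly as $n\to\infty$. Set
\[
A=\frac1{\sqrt h}\sum_{i\le h}a_ie_i^T,\qquad B=ve_{r+1}^T,\qquad
\E Z=\frac4{\kappa\sqrt h}\big(\langle A,Z\rangle B+\langle B,Z\rangle A\big).
\]
Then $\|\E\|=4/(\kappa\sqrt h)$ and $\E X=\frac4h(\operatorname{tr}\Gamma)B$, where $\Gamma=(\langle a_i,u_j\rangle)_{i,j\le h}$. The matrix $\Gamma$ is distributed as an $h\times h$ corner of a Haar matrix. For $n>2h$ its density is proportional to $\det(I-\Gamma^T\Gamma)^{(n-2h-1)/2}$ on $\{\|\Gamma\|<1\}$ \cite[Chapter~2]{Mec}.

This determinant is at most $1$ everywhere, and it is at least $0.64^h$ on the event $\|\Gamma-I/2\|\le\xi/4$. That event therefore has probability at least $c(h,\xi)\,0.8^{hn}$, which exceeds $2e^{-hn}$ for large $n$. On it, the second quantity in \eqref{eq:crit} is at most $\xi$.

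The event is invariant under the rotations that fix $a_1,\dots,a_h$. Conditionally on it, the component of each $u_i$ orthogonal to these vectors has a uniformly distributed direction. So the remaining conditions in \eqref{eq:crit} hold with conditional probability tending to $1$.
\end{proof}

\section{Conclusion and Future Direction}\label{sec:end}

We have determined, up to absolute constants, how small the RIP constant must be for PRGD to contract at every step outside a fraction $e^{-hn}$ of the unknown matrices. The answer is $1/(\kappa\sqrt h)$ for $1\le h\le r$. The guarantee of \cite{BCZ} corresponds to $h=r$. The case $h=1$ gives sample bounds linear in the rank for every ensemble that has RIP at the optimal rate.

Several questions remain. We have not computed the constant $c$. For non-Gaussian entries, Theorem~\ref{thm:sample} needs a random orientation of the matrix or of the operator, and our proof does not treat a fixed matrix without it. Finally, Proposition~\ref{prop:sharp} excludes uniform contraction when $\delta_{2r}\gg1/\kappa$, but it does not exclude convergence after a delay. It would be interesting to know whether PRGD eventually recovers most matrices under an absolute bound on $\delta_{2r}$.

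\end{document}
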